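# Graph-Cover-Based Analysis of the Bethe Permanent: Validity and Failure of the Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of the permanent of a non-negative matrix to its Bethe permanent is often close to the square of its ratio to the degree-2 Bethe permanent. This "square law" is the reason for analyzing double covers, but rigorous evidence for it comes from special dense ensembles. We prove it on the logarithmic scale for every $n\times n$ matrix whose Bethe marginals are at most $(\log n)^{-\omega(1)}$, with no assumption on block structure, rank, density, or spectral gap. We also prove the corresponding law for covers of degree $M$, and we determine the logarithm of each ratio to leading order as an explicit loop sum. Finally, we show that the law is false for general matrices: for every $M$, the permanent can be within a factor $\mathrm e^2$ of all Bethe permanents of degree at most $M$ and still be exponentially larger than the Bethe permanent.

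## I. Introduction

For $A=(a_{ij})\in\mathbb R_{\ge0}^{n\times n}$, the permanent $\operatorname{perm}(A)=\sum_{\pi}\prod_i a_{i,\pi(i)}$ is the total weight of the perfect matchings of a bipartite graph. The Bethe permanent is given by
$$\log\operatorname{perm}_{\rm B}(A)=\max_\gamma\sum_{i,j}\Big(\gamma_{ij}\log\frac{a_{ij}}{\gamma_{ij}}+(1-\gamma_{ij})\log(1-\gamma_{ij})\Big),\tag{1}$$
where $\gamma$ ranges over the doubly stochastic matrices. The objective is concave on this set [1]. We call the entries of a maximizer *Bethe marginals*.

Graph covers interpolate between the two permanents. Replace each $a_{ij}$ by $a_{ij}$ times an independent, uniformly random $M\times M$ permutation matrix, and call the result $\tilde A$. The degree-$M$ Bethe permanent is $\operatorname{perm}_{{\rm B},M}(A)=(\mathbb E\operatorname{perm}(\tilde A))^{1/M}$. The case $M=2$ is often tractable, and its use in [2]–[4] rests on the *square law*
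$$\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\rm B}(A)}\approx\left(\frac{\operatorname{perm}(A)}{\operatorname{perm}_{{\rm B},2}(A)}\right)^{2}.\tag{2}$$
Vontobel [4] gave a heuristic argument for (2) and for its degree-$M$ analogue, and asked how far it can be made rigorous.

Ng and Vontobel [3] verified (2), up to a factor $\sqrt2$, for the all-one matrix. Wu and Vontobel [2] computed the degree-2 ratio for positive matrices with a fixed number of constant blocks, and announced a formula for the Bethe ratio. McCullagh [5] gave a related determinantal formula for dense doubly stochastic matrices. In these settings the Bethe ratio has order $\sqrt n$.

For general matrices, the known results are of a different kind:

- The Bethe ratio lies in $[1,2^{n/2}]$ [6], [7]. It is at most $2^{2n/g}$ if the support has girth $g$ [8]. Worst-case bounds for degree $M$ appear in [9].
- It is subexponential for locally tree-like regular graphs [10].
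- It has an exact but signed loop series [11]. For a fixed factor graph, the limit $M\to\infty$ of covers can be expanded in terms of a graph zeta function [12].

None of these determines the logarithm of the ratio to leading order.

Our main result (Theorem 1 and Corollary 1) does so for all matrices with small Bethe marginals. If the marginals are at most $(\log n)^{-\omega(1)}$, then for every fixed $M\ge1$,
$$\log\frac{\operatorname{perm}_{{\rm B},M}(A)}{\operatorname{perm}_{\rm B}(A)}\sim\frac{\Lambda}{M},\tag{3}$$
where $\Lambda$ is a loop sum built from the marginals. In particular, (2) holds with exponent $2+o(1)$. The ratios in question can range from $\sqrt n$ to $\exp(n^{1-o(1)})$. A version with an additive error applies as soon as the marginals are below an absolute constant. Theorem 2 shows that without a restriction on $A$, no fixed cover degree predicts the Bethe ratio.

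The main tool is an exact inequality. If each matching is weighted by a certain determinant, the permanent turns into a spanning-forest polynomial, and this polynomial is at most the Bethe permanent.

The paper is organized as follows:

- Section II fixes a normalization and recalls facts on stable polynomials.
- Section III defines $\Lambda$ and derives the main theorem from three propositions.
- Section IV gives examples and the counterexample.
- Section V lists what remains open.
- The appendices contain the remaining proofs.

**Notation.** Constants in $O(\cdot)$ and $\lesssim$, and the constant $C$, are absolute. We write $x_+=\max(x,0)$ and denote Shannon entropy by $H$. For a set $F$ of edges, $\gamma(F)=\prod_{e\in F}\gamma_e$. A vector that multiplies another vector acts as a diagonal matrix.

## II. Background: Matchings, Covers, and Stable Polynomials

### A. Normalized partition sums

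Consider the complete bipartite graph on $V=V_{\rm L}\cup V_{\rm R}$, with $n$ vertices per side. Let $\chi_v=1$ on $V_{\rm L}$ and $\chi_v=-1$ on $V_{\rm R}$.

A *weighting* is a non-negative $n\times n$ matrix $\gamma$ such that $q_v:=1-\sum_{e\ni v}\gamma_e\ge0$ for all $v$. It is *strict* if all $q_v>0$. Its symmetric $2n\times2n$ adjacency matrix is $\Gamma$. If all entries are below 1, then for a matching $\sigma$, not necessarily perfect, put
$$\omega_\gamma(\sigma)=\gamma(\sigma)\prod_{v\text{ unmatched}}q_v\prod_{e\notin\sigma}\frac1{1-\gamma_e},\qquad D(\gamma)=\log\sum_\sigma\omega_\gamma(\sigma).$$

**Lemma 1.** Let $\operatorname{perm}(A)>0$, and let $\gamma$ be a maximizer in (1) with all entries below 1. If $\tilde\gamma$ denotes a random $M$-cover of $\gamma$, then
$$\big(\operatorname{perm}_{{\rm B},M}(A)/\operatorname{perm}_{\rm B}(A)\big)^M=\mathbb E\,\mathrm e^{D(\tilde\gamma)}.$$

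*Proof.* The function $-x\log x$ has infinite slope at 0. Hence $\gamma$ is positive on every edge that lies in a perfect matching of the support of $A$. By Birkhoff's theorem, the other edges contribute neither to (1) nor to the permanent of any cover.

On the support of $\gamma$, the Lagrange conditions say that $A$ is a diagonal scaling of $(\gamma_e(1-\gamma_e))_e$. Scaling does not change the ratio. For the latter matrix, (1) gives $\operatorname{perm}_{\rm B}=\prod_e(1-\gamma_e)$, and the claim follows. ∎

### B. Stable polynomials

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Subscripts denote partial derivatives. We use the following standard facts.

- **(S1)** If the matrices $L_i$ are positive semidefinite, then $\det(\sum_i x_iL_i)$ is stable or zero. This property is preserved by differentiation, by setting a variable to a real value, and by $h\mapsto zh-h_x$ with a new variable $z$ [14], [16].
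- **(S2)** If $h$ is multi-affine and stable, then $h_ah_b-hh_{ab}\ge0$ at all real points [15].
- **(S3)** A stable polynomial with non-negative coefficients is log-concave on the positive orthant [17].
- **(S4)** Binary random variables with a stable generating polynomial are negatively associated [16]. Their non-negative linear combinations therefore obey Bernstein's inequality.

## III. Matrices with Small Bethe Marginals

**Assumption 1.** Let $\delta\le\delta_0$, where $\delta_0>0$ is a sufficiently small absolute constant. Let $\ell$ be an integer with $\log(1/\delta)\le\ell\le\delta^{-1/1000}$. Put
$$t=\lfloor\delta^{-1/100}\rfloor,\qquad\vartheta=\frac{\log\ell}{\log(1/\delta)},\qquad r=n\mathrm e^{-\ell}.$$
A weighting is *small* if its entries are at most $\delta$. Note that $t\ge\ell^{10}$ and $\vartheta\ge1/\ell$.

**Definition 1.** Let $\gamma$ be a weighting with singular values $s_i$. Let $c_j(\gamma)$ be the sum of $\gamma(\mathcal C)$ over all simple cycles $\mathcal C$ of length $2j\ge4$. Put
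$$c(\gamma)=\sum_{j\le t}c_j(\gamma),\qquad N_j(\gamma)=\sum_is_i^j,\qquad\varphi(\gamma)=\sum_{j>t}\frac{N_{2j}(\gamma)}{2j}.$$
For $k\in\mathbb R_{\ge0}^V$, let $\gamma[k]_{uv}=\mathrm e^{-k_u-k_v}\gamma_{uv}$ and $|k|=\sum_vk_v$. Define
$$\Theta_\kappa(\gamma)=\min_k\big(\varphi(\gamma[k])+\kappa|k|\big),\qquad\Lambda(\gamma)=c(\gamma)+\Theta_1(\gamma).$$
We also write $B(\gamma)=1+r+c(\gamma)+\varphi(\gamma)$.

Thus $c$ counts short cycles and $\varphi$ counts long closed walks. A singular value $1-x$ with $x<1/t$ contributes about $\frac12\log(1/(tx))$ to $\varphi$. The minimization over $k$ keeps the contribution finite even when $x=0$. The quantities $c$, $N_{2j}$, $\varphi$, $\Lambda$, and $B$ are non-decreasing in each entry of $\gamma$.

We compare $D$ with two auxiliary quantities.

**Definition 2.** Let $\gamma$ be strict.

- The *entropy model* is the distribution $\mu$ of maximal entropy on matchings with edge marginals $\gamma$. Put $\Delta(\gamma)=H(\mu)+\mathbb E_\mu\log\omega_\gamma$.
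- For a matching $\sigma$, let $W_\sigma$ be the matrix indexed by the edges of $\sigma$ with $W_\sigma(uv,u'v')=\gamma_{uv'}$, where $u,u'\in V_{\rm L}$. Put
$$Y_\gamma(\sigma)=-\log\frac{\det(I-W_\sigma)}{\prod_{e\in\sigma}(1-\gamma_e)},\qquad\Phi(\gamma)=-\log\sum_\sigma\omega_\gamma(\sigma)\mathrm e^{-Y_\gamma(\sigma)}.$$
The *forest model* is the distribution proportional to $\omega_\gamma\mathrm e^{-Y_\gamma}$.

**Lemma 2.** On strict weightings, $\Delta$ and $\Phi$ are non-negative and non-decreasing in each entry. Moreover, $\Delta\le D$.

*Proof.* See Appendix B. ∎

**Proposition 1.** For every strict small weighting,
$$D+\Phi\le2c+2\varphi+N_t+O(t^{-1/4}B+1).$$

*Proof.* See Appendix C. ∎

**Proposition 2.** For every strict small weighting,
$$\min(\Delta,\Phi)\ge\Lambda-O(\vartheta\Lambda+1+r).$$

*Proof.* See Appendix D. ∎

**Proposition 3.** Let $\gamma$ be small and doubly stochastic, and let $1\le M\le\ell$. A random $M$-cover $\tilde\gamma$ satisfies $\mathbb E\Lambda(\tilde\gamma)\ge\Lambda(\gamma)$. For $1\le s=O(1)$, it also satisfies
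$$s^{-1}\log\mathbb E\,\mathrm e^{s\Lambda(\tilde\gamma)}\le\Lambda(\gamma)+O(\vartheta\Lambda(\gamma)+Mr).$$

*Proof.* See Appendix E. ∎

**Theorem 1.** Under Assumption 1, let $\operatorname{perm}(A)>0$, and suppose that (1) has a maximizer $\gamma$ with all entries at most $\delta$. Then, for $1\le M\le\ell$,
$$\log\frac{\operatorname{perm}_{{\rm B},M}(A)}{\operatorname{perm}_{\rm B}(A)}=\big(1+O(\vartheta)\big)\frac{\Lambda(\gamma)}M+O(n\mathrm e^{-\ell}).$$

*Proof.* We first show that every small weighting satisfies
$$D=\Lambda+O(\vartheta\Lambda+1+r).\tag{4}$$
Let $\gamma$ be strict. The lower bound follows from $D\ge\Delta$ and Proposition 2.

For the upper bound, let $k$ attain $\Theta_1(\gamma)$. By Lemmas 4 and 5 of Appendix A, $|k|+N_t\lesssim\vartheta\Lambda+r$ and
$$D(\gamma)\le D(\gamma[k])+3|k|,\qquad\Lambda(\gamma[k])\ge\Lambda(\gamma)-2|k|.$$
Also, $c(\gamma[k])+\varphi(\gamma[k])\le\Lambda(\gamma)$. Applying Propositions 1 and 2 to $\gamma[k]$ gives $D\le2\Lambda-\Lambda+O(\vartheta\Lambda+1+r)$. Non-strict weightings follow by applying this to $\gamma[k]$ with constant $k\downarrow0$.

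Now insert (4), for $\tilde\gamma$, into Lemma 1. Use Proposition 3, together with Jensen's inequality and $D\ge0$ for the lower bound. The additive $O(1)$ is absorbed, because $\log t\lesssim\Lambda+r$ by Lemma 4. ∎

**Corollary 1.** Consider a sequence of matrices with positive permanent and Bethe marginals at most $\delta\to0$. Suppose that either

- (a) $\delta=(\log n)^{-\omega(1)}$, or
- (b) $\log(\operatorname{perm}(A)/\operatorname{perm}_{\rm B}(A))\ge n\delta^{O(1)}$.

Then (3) holds for every fixed $M$. In particular,
$$\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\rm B}(A)}=\left(\frac{\operatorname{perm}(A)}{\operatorname{perm}_{{\rm B},2}(A)}\right)^{2+o(1)}.$$

*Proof.* In case (a), take $\ell=\lceil2\log n\rceil$ and note that $\delta\ge1/n$. In case (b), take $\ell=\lceil\log^2(1/\delta)\rceil$. In both cases $\vartheta\to0$ and $r=o(\Lambda)$. ∎

## IV. Examples and a Counterexample

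Let $d=(\log n)^{\omega(1)}$. Corollary 1 covers the following families.

- **Regular graphs.** For every $d$-regular bipartite graph, $\gamma=A/d$. So $\Lambda$ gives, to leading order, the logarithm of the factor by which the number of perfect matchings exceeds Schrijver's bound $((d-1)^{d-1}/d^{d-2})^n$.
- **Block-structured matrices.** If every row occurs at least $d$ times, then concavity yields a maximizer with entries at most $1/d$. The number of blocks may grow with $n$, and the block values may be arbitrary non-negative numbers, provided $\operatorname{perm}(A)>0$.

Without a restriction on the matrix, the law fails for covers of every degree.

**Theorem 2.** For all $M,K\ge2$ there is a 0–1 matrix $A$ of size $n=2MK+1$ such that
$$\frac{\operatorname{perm}(A)}{\operatorname{perm}_{{\rm B},m}(A)}\le\mathrm e^2\quad\text{for all }m\le M,\qquad\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\rm B}(A)}\ge\exp\Big(\frac{K-1}{8M}\Big).$$

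*Proof.* Let $A$ be the adjacency matrix of a digraph with a hub $o$ and $M$ arms. Each arm consists of $K$ layers of two vertices. There are arcs from $o$ to both vertices of each first layer, from each vertex to both vertices of the next layer, and from each last layer to $o$. Every vertex except $o$ has a loop. A contributing permutation consists of one cycle through $o$ and fixed points, so $\operatorname{perm}(A)=M2^K$.

In an $m$-cover, relabel the columns so that loops lift to loops. Assign distinct arms to the $m$ copies of $o$, and choose a path in each of these arms. The lifted paths end at independent uniform copies of $o$. If these copies are distinct, we obtain a contributing permutation. Hence
$$\operatorname{perm}_{{\rm B},m}(A)^m\ge\binom Mm m!\,2^{Km}\,\frac{m!}{m^m}\ge\big(M2^K/\mathrm e^2\big)^m.$$

By concavity and symmetry, (1) has a maximizer with value $x=1/(2M)$ on the arcs at $o$, value $x/2$ between layers, and value $1-x$ on the loops. Let $h(y)=-y\log y+(1-y)\log(1-y)$, so that $h(1-y)=-h(y)$. Then
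$$\log\operatorname{perm}_{\rm B}(A)=\frac{h(x)}x+(K-1)\,\frac{2h(x/2)-h(x)}x.$$
We have $h(x)/x\le\log(2M)$. The expansion $(1-y)\log(1-y)=-y+\sum_{j\ge2}y^j/(j(j-1))$ gives $2h(x/2)-h(x)\le x\log2-x^2/4$. The second claim follows. ∎

## V. Conclusion and Outlook

For matrices with small Bethe marginals, finite covers predict the Bethe ratio as conjectured in [4], and one loop sum governs all cover degrees. For general matrices they do not.

Theorem 1 concerns logarithms, so it does not recover constant factors such as those in [2], [3]. It also leaves open whether $\delta\to0$ alone implies the square law. The unresolved case is that of matrices with $\Lambda\le n\exp(-\delta^{-c})$ for some $c>0$.

## Appendix A. Closed Walks and Damping

Closed walks are rooted and directed, and their weight is the product of their step weights. A closed walk is *simple* if it repeats no vertex other than its root at the end. In $\Gamma$, a closed walk is *trivial* if deleting backtracks reduces it to a point. In $W_\sigma$, it is *trivial* if it is constant.

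**Lemma 3.** In either matrix, suppose that the entries are at most $\delta'$ and that $m^2\delta'\le1/2$. Among the non-trivial closed walks of length at most $m$, let $a$ be the weight of the simple ones and $a'$ the weight of the others. Then $a'\le2m^2\delta'a$.

*Proof.* Row sums are at most 1. So the closed walks with a given root and a given positive length have total weight at most $\delta'$.

A non-trivial, non-simple walk splits at a repeated vertex into two shorter closed walks, at least one of them non-trivial. There are at most $m$ choices for the length of the other piece and at most $m$ for the root. Hence $a'\le m^2\delta'(a+a')$. ∎

Let $\operatorname{alt}_\gamma(\sigma)$ be the sum of $\gamma(\mathcal C\setminus\sigma)$ over the $\sigma$-alternating cycles $\mathcal C$ of length at most $2t$.

**Lemma 4.** For a small weighting, $\partial c/\partial\gamma_e\le t\delta$, and
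$$2jc_j\le N_{2j}\le2jc_j+O\big(t^3\delta c+n(4\delta)^j\big)\qquad(j\le t).\tag{5}$$
Consequently,
$$\sum_{j=\ell}^t\frac{N_{2j}}j\lesssim c+r,\qquad N_{4\ell}\lesssim c+r,\qquad N_j\lesssim\frac{c+r}{\log t}\quad(j\ge2\sqrt t).\tag{6}$$
If $\gamma$ is doubly stochastic, then $\log t\lesssim c+r$.

For a strict weighting with entries at most $\delta'\le\sqrt\delta$,
$$0\le Y_\gamma(\sigma)\le\big(1+O(t^3\delta')\big)\operatorname{alt}_\gamma(\sigma)+\sum_{j>t}\frac{N_j}j.\tag{7}$$

*Proof.* Paths of a given length between two given vertices have total weight at most $\delta$. This bounds $\partial c/\partial\gamma_e$.

We have $2N_{2j}=\operatorname{tr}\Gamma^{2j}$. A trivial walk lifts to a closed walk on the universal cover. It has at most $4^j$ patterns of outward and inward steps. Each outward step sums to at most 1, and each inward step is forced and has weight at most $\delta$. Together with Lemma 3, this proves (5). The consequences follow because $N_j$ is non-increasing in $j$, and $N_j\ge1$ in the doubly stochastic case.

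By the series for $-\log\det$, the quantity $Y_\gamma(\sigma)$ is the sum of weight divided by length over the non-constant closed walks of $W_\sigma$. Lemma 3 handles lengths up to $t$. For longer walks, $W_\sigma$ is a submatrix of $\gamma$ with permuted columns, so Weyl's inequality gives $\operatorname{tr}W_\sigma^j\le N_j$. ∎

Put $G_u(\gamma)=\sum_{j>t}\Gamma^{2j}(u,u)$.

**Lemma 5.** Let $\gamma$ be small. For every $k$,
$$D(\gamma)\le D(\gamma[k])+3|k|,\qquad c(\gamma[k])\ge c(\gamma)-t\delta|k|,\qquad\Lambda(\gamma[k])\ge\Lambda(\gamma)-2|k|.$$
If $\kappa\ge\delta$ and $k$ attains $\Theta_\kappa(\gamma)$, then
$$G_u(\gamma[k])\le\kappa\ \text{ for all }u,\qquad\kappa|k|\lesssim N_{2t}(\gamma),\qquad|\Theta_\kappa-\Theta_1|\lesssim(1+|\log\kappa|)N_{2t}(\gamma).$$

*Proof.* We have $\|\gamma-\gamma[k]\|_1\le|k|$. This gives $\omega_\gamma\le\mathrm e^{3|k|}\omega_{\gamma[k]}$ and, with Lemma 4, the bound on $c$. Also $\Theta_1(\gamma)\le\Theta_1(\gamma[k])+|k|$.

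Let $k$ be optimal, and let $\Gamma_k$ and $G_u$ refer to $\gamma[k]$. Since $\partial\varphi(\gamma[k])/\partial k_u=-G_u$, we have $G_u\le\kappa$, with equality if $k_u>0$. The matrix $\sum_{j\ge t}\Gamma_k^{2j}$ is positive semidefinite with diagonal at most $\kappa+\delta$. Hence $G_u\le\mathrm e^{-2k_u}(\kappa+\delta)$, which forces $k_u\le1$.

Next, $\Gamma_k^2\preceq\operatorname{diag}(\mathrm e^{-2k})$. So a unit eigenvector $\psi$ of $\Gamma_k$ with eigenvalue $s$ satisfies $\langle\psi,k\psi\rangle\lesssim1-s^2$. Therefore
$$\kappa|k|=\sum_uk_uG_u=\sum_\psi\langle\psi,k\psi\rangle\frac{s^{2t+2}}{1-s^2}\lesssim N_{2t}(\gamma).$$
Finally, iterate $\Theta_\kappa\le\Theta_{2\kappa}\le\Theta_\kappa+\kappa|k|$. ∎

## Appendix B. The Two Models and Proof of Lemma 2

Throughout this appendix, $\gamma$ is strict.

### A. The forest identity

The following identity is related to the expansions of forest polynomials into matchings in [13].

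**Lemma 6.** Let $F(z)=\sum_\sigma\gamma(\sigma)\det(I-W_\sigma)\prod_{v\text{ unmatched}}z_v$. Then
$$F(q+y)=\sum_{\text{spanning forests }\mathcal F}\ \prod_{e\in\mathcal F}(-\gamma_e)\prod_{\text{trees }T\text{ of }\mathcal F}\Big(1+\sum_{v\in T}y_v\Big).\tag{8}$$

*Proof.* Write $1+\sum_{v\in T}y_v=\sum_{v\in T}(1+y_v)-|E(T)|$. Thus each tree selects either a root vertex, with weight $1+y_v$, or a root edge, with weight $-1$. The root edges form a matching $\tau$. By the matrix-tree theorem, the right side of (8) equals
$$\sum_\tau\gamma(\tau)\det\big(\operatorname{diag}(z)+\Gamma\big)_{V\setminus V(\tau)},\qquad z=q+y.$$
For $I_0\subseteq V_{\rm L}$ and $J_0\subseteq V_{\rm R}$ of equal size, the coefficient of $\prod_{v\notin I_0\cup J_0}z_v$ in this expression is
$$\sum_{I\subseteq I_0,\ J\subseteq J_0,\ |I|=|J|}(-1)^{|I|}\det(\gamma_{I,J})^2\operatorname{perm}(\gamma_{I_0\setminus I,\,J_0\setminus J}).$$
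Expanding $\det(I-W_\sigma)$ in principal minors and summing over the matchings $\sigma:I_0\to J_0$ gives the same expression. ∎

The coefficients of $F$ are non-negative, and $\mathrm e^{-\Phi}=F(q)/\prod_e(1-\gamma_e)$.

### B. Correlations

For either model, let $\alpha_v$ be the indicator that $v$ is unmatched, and put
$$f(z)=\mathbb E\prod_v(z_v/q_v)^{\alpha_v}.$$
In the forest model, $f=F/F(q)$.

For the entropy model, $\gamma$ lies in the relative interior of the matching polytope of its support. The maximizer of entropy is therefore a Gibbs distribution. So $f$ is proportional to $\sum_\sigma w(\sigma)\prod_{v\text{ unmatched}}z_v$ for suitable edge weights $w$.

From now on, polynomials are evaluated at $z=q$ unless we say otherwise. In both models $f=f_v=1$; for the forest model this follows from (8). Hence $\mathbb E\alpha_v=q_v$. In the entropy model, $\gamma_{uv}=w_{uv}f_{uv}$.

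Up to a constant factor, both polynomials have the mixed characteristic form [14]
$$\prod_{u\in V_{\rm L}}(z_u+\partial_{x_u})\det\Big(\operatorname{diag}(z_{\rm R})+\sum_ux_uL_u\Big)\Big|_{x=0}.$$
Here $L_u=\operatorname{diag}(w_u)$ in the entropy model, and $L_u=\operatorname{diag}(\gamma_u)-\gamma_u\gamma_u^{\mathsf T}\succeq0$ in the forest model. The vectors $w_u$ and $\gamma_u$ are the rows indexed by $u$. To check this, expand the principal minors row by row. By (S1), $f(-z_{\rm L},z_{\rm R})$ is stable.

Let $h$ be any multi-affine polynomial with this stability property and with $h,h_a>0$. Rescale $h$ and its variables so that $h=h_a=1$ at the base point. For distinct vertices, define
$$\beta_{ab}=h_{ab}-1,\qquad\beta_{abu}=h_{abu}-1-\beta_{ab}-\beta_{au}-\beta_{bu},\qquad g(a,b)=-\chi_a\chi_b\beta_{ab},$$
and put $g(a,a)=1$. Then
$$g\ge0,\qquad|\beta_{abu}|\le2\sqrt{g(a,b)\,g(a,u)\,g(b,u)}.\tag{9}$$
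The first claim is (S2). For the second, shift $z_u$ by $x$. Then $hh_{ab}-h_ah_b$ becomes $(1+x)^2\beta_{ab}+x(1+x)\beta_{abu}-x^2\beta_{au}\beta_{bu}$. By (S2) this does not change sign, and its discriminant gives (9).

Unless stated otherwise, $g$ refers to $h=f$. Computing covariances gives
$$\operatorname{Var}\sum_v\chi_v\psi_v\alpha_v=\langle\psi,q\psi\rangle-\langle q\psi,g\,q\psi\rangle,\qquad\sum_bg(a,b)q_b=1,\tag{10}$$
where the second identity holds because $\sum_v\chi_v\alpha_v=0$. In particular, $\|q^{1/2}gq^{1/2}\|\le1$.

Let $g_0$ be the matrix obtained from $g$ by setting the entries between opposite sides to zero. Its two blocks are the Hessians of $-\log f$ in $z_{\rm L}$ and in $z_{\rm R}$. So $g_0\succeq0$ by (S3).

### C. Removing an edge

Fix an edge $e=uv$ in the support of $\gamma$. Let $f^0$ be obtained from $f$ by setting $w_e$, respectively $\gamma_e$, to zero, while keeping $z$ and the normalizing constant. Shifting $z_u$ and $z_v$ by $\gamma_e$ gives the polynomial
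$$f^e=f^0+\gamma_e(f_u+f_v)+\gamma_e^2f_{uv}.\tag{11}$$
Let $g^e$ be its correlation matrix. In the forest model, $f^e$ is proportional to (8) with $e$ removed, so $f^e_a=f^e$ for all $a$.

Coefficientwise, we have
$$|f-f^0|\le2\gamma_ef_{uv}.\tag{12}$$
In the entropy model this holds because $f-f^0=w_ef_{uv}$ and $w_e\le\gamma_e$.

In the forest model, expand each determinant into cycles. A cycle $\mathcal C$ of the bipartite graph then appears with weight $-\gamma(\mathcal C)$ once for each of its two perfect matchings. Thus
$$f=f^0+\gamma_e(1-\gamma_e)f_{uv}-2\gamma_eJ,\qquad J=\sum_{\mathcal C\ni e}\gamma(\mathcal C\setminus e)f_{V(\mathcal C)}.$$
The terms with $e\in\sigma$ sum to $\gamma_e((1-\gamma_e)f_{uv}-J)$, and their coefficients are non-negative. Hence $0\le J\le f_{uv}$, which proves (12).

*Proof of Lemma 2.* In the entropy model, $\partial H/\partial\gamma_e=-\log(w_e/(q_uq_v))$. Also $f^0=1-\gamma_e$ and $f^0_u=f^0_v=1$, and $f^0f^0_{uv}-f^0_uf^0_v$ does not depend on $z_u$ or $z_v$. Therefore
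$$\partial_e\Delta=\log\big((1-\gamma_e)(1+g(u,v))\big)=\log\big(1+f^e_uf^e_v\,g^e(u,v)\big).\tag{13}$$

In the forest model, differentiate (8) at $y=0$ with respect to $\gamma_e$. The result is minus the weight of the forests in which $u$ and $v$ lie in different trees. Therefore
$$\partial_e\Phi=g(u,v)-\frac{\gamma_e}{1-\gamma_e}=\frac{g^e(u,v)}{(1-\gamma_e)(1-\gamma_e-\gamma_eg^e(u,v))}.\tag{14}$$
The last factor in the denominator equals $f/f^e>0$.

Both derivatives are non-negative by (9). Both functions are continuous and vanish at $\gamma=0$. Finally, $\Delta\le D$ is the Gibbs variational principle. ∎

## Appendix C. Proof of Proposition 1

Throughout this appendix, $\gamma$ is strict and small. Put $\eta=t^{-2}$ and $d(x,y)=x\log(x/y)-x+y$. We use $d(x,y)\ge(x-y)^2/(2\max(x,y))$.

### A. An entropy inequality

**Lemma 7.** Let $\mu$ be a distribution on the matchings of the support of $\gamma$. Let $P_e$ be its edge marginals and $p_v=\mathbb E\alpha_v$. For an absolute constant $C_0$,
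$$H(\mu)+\mathbb E\log\omega_\gamma\le-(1-\eta)\sum_vd(p_v,q_v)-\frac14\sum_ed(P_e,\gamma_e)+6\,\mathbb E\operatorname{alt}_\gamma+C_0B.$$

*Proof.* Put $\mathcal D=\sum_ed(P_e,\gamma_e)$, $\bar P=\min(P,\sqrt\delta)$, and $\gamma'=\eta\gamma+(1-\eta)\bar P$. The weighting $\gamma'$ is strict, and $\gamma'_e$ lies between $\gamma_e$ and $P_e$. Since $\Phi(\gamma')\ge0$, the Gibbs variational principle gives
$$H(\mu)+\mathbb E\log\omega_{\gamma'}\le\mathbb EY_{\gamma'}.\tag{15}$$

*Changing the weights.* Using $\sum_v(q_v'-q_v)=-2\sum_e(\gamma_e'-\gamma_e)$, we find
$$\begin{aligned}\mathbb E\log\frac{\omega_\gamma}{\omega_{\gamma'}}={}&\sum_v\big(d(p_v,q'_v)-d(p_v,q_v)\big)+\sum_e\big(d(P_e,\gamma'_e)-d(P_e,\gamma_e)\big)\\&+\sum_e\Big(\gamma'_e-\gamma_e-(1-P_e)\log\frac{1-\gamma_e}{1-\gamma'_e}\Big).\end{aligned}$$
By the mean value theorem, each term of the last sum is at most $2|\gamma'_e-\gamma_e||P_e-\gamma_e|\lesssim\sqrt\delta\,d(P_e,\gamma_e)$.

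If $P_e>\sqrt\delta$, then $d(P_e,\gamma_e)\ge P_e(\log(P_e/\delta)-1)$, while $d(P_e,\bar P_e)\le\frac12P_e\log(P_e/\delta)$. Hence $d(P_e,\bar P_e)\le0.6\,d(P_e,\gamma_e)$ for all $e$, and $\|P-\bar P\|_1\lesssim\mathcal D/\log(1/\delta)$.

Now use convexity of $d$ in its second argument, together with $d(p,p+x)\le x$. This gives
$$\mathbb E\log\frac{\omega_\gamma}{\omega_{\gamma'}}\le-(1-\eta)\sum_vd(p_v,q_v)-0.3\,\mathcal D.\tag{16}$$

*Bounding $Y_{\gamma'}$.* Let $T=t^3$ and $x=(\gamma'-(1+1/T)\gamma)_+$. Then $\|x\|_1\lesssim T\mathcal D$. Between $\gamma'-x$ and $\gamma'$, the partial derivatives of $\operatorname{alt}$ are at most $t\sqrt\delta$, and those of $N_{2j}$ are at most $2j\sqrt\delta$. With (6) and $N_{2j+1}\le N_{2j}$, this gives
$$\operatorname{alt}_{\gamma'}\le\mathrm e\operatorname{alt}_\gamma+O(T^2\sqrt\delta\,\mathcal D),\qquad\sum_{t<j\le T}\frac{N_j(\gamma')}j\lesssim B+T^2\sqrt\delta\,\mathcal D.$$

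For $j>T$, Weyl's inequality gives $s_i(\gamma')\le1-\eta(1-s_i(\gamma))$. The right side is at most $s_i(\gamma)^{\eta/2}$ if $s_i(\gamma)\ge1/2$, and at most $\mathrm e^{-\eta/2}$ otherwise. Grouping the terms by $\lfloor\eta j/4\rfloor$ and using $\eta T=t$, we get
$$\sum_{j>T}\frac{N_j(\gamma')}j\lesssim\sum_{j\ge t/8}\frac{N_{2j}(\gamma)}j+n\mathrm e^{-t/2}\lesssim B.$$
By (7), $Y_{\gamma'}\le6\operatorname{alt}_\gamma+O(B)+0.05\,\mathcal D$. Combine this with (15) and (16). ∎

### B. The number of alternating cycles

The next proof uses the moment method for upper tails, as in [18].

**Lemma 8.** Let $x_0=2c+t^{-1/4}B$. Then
$$\sum_{\sigma:\ \operatorname{alt}_\gamma(\sigma)\ge x_0}\omega_\gamma(\sigma)\,\mathrm e^{\operatorname{alt}_\gamma(\sigma)}\le\mathrm e^{-B}.$$

*Proof.* Put $\nu=\omega_\gamma\exp(-6\operatorname{alt}_\gamma-C_0B)$. For $\xi\in(0,1]$ we have $\sup_p(p\log\xi-d(p,q))=q(\xi-1)$. So Lemma 7 and the Gibbs variational principle give, for all $\xi\in(0,1]^V$,
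$$\sum_\sigma\nu(\sigma)\prod_v\xi_v^{\alpha_v}\le\exp\Big(-(1-\eta)\sum_vq_v(1-\xi_v)\Big).\tag{17}$$

Let $S$ be a matching. Let $\operatorname{ch}(S)$ be the sum of $\gamma_e$ over the edges $e\notin S$ with both ends in $V(S)$. For $a\notin V(S)$, put $y_a=\sum_{v\in V(S)}\gamma_{av}$, so that $|y|\le2|S|$. The restriction $\gamma^S$ of $\gamma$ to $V\setminus V(S)$ has slack $q+y$. For $\sigma\supseteq S$,
$$\omega_\gamma(\sigma)\le\gamma(S)\,\mathrm e^{(1+\delta)(|y|+\operatorname{ch}(S))}\,\omega_{\gamma^S}(\sigma\setminus S)\prod_{a\notin V(S)}\Big(\frac{q_a}{q_a+y_a}\Big)^{\alpha_a}.$$
Restriction increases neither $\operatorname{alt}$ nor $B$. Applying (17) to $\gamma^S$ therefore gives
$$\nu(\sigma\supseteq S)\le\gamma(S)\exp\big(2(\eta+\delta)|S|+2\operatorname{ch}(S)\big).\tag{18}$$

Fix $x\ge x_0$ and $m=\lfloor tx\rfloor$. Call a sequence $\mathcal C_1,\dots,\mathcal C_m$ of vertex-disjoint cycles of length at most $2t$ *good* if, for each $i$, the edges joining $\mathcal C_i$ to earlier cycles have total weight at most $1/t$.

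Let $\operatorname{alt}_\gamma(\sigma)\ge x$, and choose $\sigma$-alternating cycles one at a time, with weights $\gamma(\mathcal C\setminus\sigma)$. The cycles through a given vertex have weight at most $t\delta$. At each step, the cycles that meet earlier ones thus have weight at most $2t^2\delta m$. By Markov's inequality, those that violate the edge condition have weight at most $2t^3\delta m$. Hence the good $\sigma$-alternating sequences have total weight at least $((1-1/t)x)^m$.

Conversely, fix a good sequence and one of the two perfect matchings of each cycle. Their union $S$ has $|S|\le tm$ and $\operatorname{ch}(S)\le m(t^2\delta+1/t)$. Summing (18) over all such choices yields
$$((1-1/t)x)^m\,\nu(\operatorname{alt}_\gamma\ge x)\le(2c)^m\mathrm e^{O(m/t)}.$$
Since $2c/x\le(1+t^{-1/4}/2)^{-1}$, we obtain $\nu(\operatorname{alt}_\gamma\ge x)\le\exp(-t^{3/4}x/8)$.

Multiply by $\mathrm e^{7(x+1)+C_0B}$ and sum over $x=x_0,x_0+1,\dots$. The claim follows because $t^{3/4}x_0\ge\sqrt t\,B$. ∎

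*Proof of Proposition 1.* We have $\sum_{j>t}N_j/j\le N_t+2\varphi$. So if $\operatorname{alt}_\gamma(\sigma)<x_0$, then (7) gives
$$Y_\gamma(\sigma)\le Y_0:=2c+2\varphi+N_t+O(t^{-1/4}B).$$
By Lemma 8, $\mathrm e^D\le\mathrm e^{-B}+\mathrm e^{Y_0-\Phi}$. Since $D\ge0$ and $B\ge1$, the proposition follows. ∎

In particular, $\Delta$, $\Phi$, and $D$ are all $O(B)$. We need one more consequence.

**Lemma 9.** In either model, let $y$ be a function of the matching, and let $P^y$ be the edge marginals given $y$. Then
$$\mathbb E\sum_ed(P^y_e,\gamma_e)\lesssim B+H(y).$$

*Proof.* The quantity $H(\mu)+\mathbb E\log\omega_\gamma$ equals $\Delta$ or $\mathbb EY_\gamma-\Phi$, so it is at least $-O(B)$. By Lemma 8, $\log\sum_\sigma\omega_\gamma\mathrm e^{\operatorname{alt}_\gamma}\lesssim B$. The Gibbs variational principle then gives $\mathbb E\operatorname{alt}_\gamma\lesssim B$. Now apply Lemma 7 to each conditional distribution and average. ∎

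## Appendix D. Proof of Proposition 2

Let $\Psi$ be either $\Delta$ or $\Phi$, and work in the corresponding model. We bound $\Psi$ from below by integrating its derivative. Short cycles and singular values near 1 are treated separately.

### A. Local equations

**Lemma 10.** Let $\gamma$ be strict and small, and let $\delta\le\kappa\le\ell^{-6}$. Suppose that $\partial_e\Psi\le\kappa$ on the support of $\gamma$. Then, entrywise,
$$\Gamma g\le(1+O(\sqrt\kappa))\,g.\tag{19}$$
Moreover, for every edge $e=uv$ of the support, with $u$ on either side, and for all $b\ne u$,
$$\partial_e\Psi=(1+O(\kappa))\,g^e(v,u),\tag{20}$$
$$\sum_{a:\ ab\ne e}\gamma_{ab}\,g^e(a,u)\le(1+O(\sqrt\kappa))\,g^e(b,u),\tag{21}$$
$$g(b,u)\le(1+O(\delta))\,g^e(b,u)+O(\gamma_e)\,g(b,v).\tag{22}$$

*Proof.* By (13) and (14), $g(a,b)\lesssim\kappa$ on the edges of the support. Fix distinct vertices $b$ and $u$.

In the entropy model, $f=z_bf_b+\sum_aw_{ab}f_{ab}$. Differentiate in $z_u$ and subtract the original identity. This gives
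$$\Big(q_b+\sum_{a\ne u}w_{ab}\Big)\beta_{ub}+\sum_{a\ne u}w_{ab}(\beta_{ua}+\beta_{uab})=w_{ub}(1+\beta_{ub}),$$
where $w_{ab}=(1+O(\kappa))\gamma_{ab}$.

In the forest model, let $\mathsf P$ be the normalized signed measure on forests given by (8) at $y=0$. Write $a\sim b$ if $a$ and $b$ lie in the same tree. Then $\mathsf P(a\sim b)=-\beta_{ab}$ and $\mathsf P(a\sim b\sim u)=\beta_{abu}/2$ for distinct vertices. Deleting the first edge of the path from $b$ to $u$ gives
$$\mathsf P(u\sim b)=-\sum_a\gamma_{ab}\big(\mathsf P(u\sim a)-\mathsf P(u\sim a\sim b)\big).$$

In both cases, (9) gives $|\beta_{uab}|\lesssim\sqrt\kappa\,(g(a,u)+g(b,u))$. Hence
$$g(b,u)=(1+O(\sqrt\kappa))(\Gamma g)(b,u)\qquad(b\ne u).\tag{23}$$
Since $(\Gamma g)(u,u)\lesssim\kappa$, this proves (19).

For distinct $b,u$ on the same side, (23), $g_0\succeq0$, and (19) give
$$g(b,u)\lesssim(\Gamma g\Gamma)(b,u)\le\max_a(\Gamma g\Gamma)(a,a)\lesssim\max_a(\Gamma g)(a,a)\lesssim\kappa.$$
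One more application of (23) gives the same bound for opposite sides.

Applying (9) to $f$ and to its first derivatives now shows that $f_T=1+O(\kappa)$ for $|T|\le4$. By (11) and (12), $f^e_T=f_T+O(\gamma_e)$ for $|T|\le2$. This yields (20), by (13) and (14), and it yields (22) for $b=v$. It also shows that $g^e\lesssim\kappa$ off the diagonal. So the derivation of (23) applies to $f^e$, after rescaling its variables by factors $1+O(\delta)$. This gives (21).

Finally, let $b\notin\{u,v\}$ and put $\zeta=g(b,u)+g(b,v)$. By (9), the $z_b$-derivatives of $f_u/f$, $f_v/f$, and $f_{uv}/f$ are $O(\zeta)$. By (11),
$$\partial_b(f_u^e/f)=\beta_{ub}+O(\gamma_e\zeta),\qquad\partial_b(f^e/f)=O(\gamma_e\zeta).$$
For the second estimate, use $f^0=f-w_ef_{uv}$ in the entropy model; in the forest model the derivative is zero. Hence $\partial_b(f^e_u/f^e)=\beta_{ub}+O(\gamma_e\zeta)$. The absolute value of the left side is $(1+O(\delta))g^e(b,u)$, which proves (22). ∎

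### B. Short cycles

**Lemma 11.** Every strict small weighting satisfies $\Psi\ge(1-1/t)c$.

*Proof.* Minimize $\Psi(\gamma')-(1-1/t)c(\gamma')$ over $0\le\gamma'\le\gamma$. At a minimizer, every edge $e$ of the support satisfies
$$\partial_e\Psi\le(1-1/t)\,\partial_ec\le t\delta.$$
So Lemma 10 applies with $\kappa=t\delta$. For $e=uv$, iterate (21) along the simple paths from $v$ to $u$, and use $g^e(u,u)=1$. With (20), this gives
$$\partial_e\Psi\ge(1-O(t\sqrt{t\delta}))\,\partial_ec.$$
The two inequalities force $\partial_ec=0$ on the support. So $c(\gamma')=0$, and the minimum is non-negative. ∎

### C. Singular values near 1

Let $\gamma^*$ be strict and small, with $G_u(\gamma^*)\le\ell^{-8}$ for all $u$. Put $B=B(\gamma^*)$. For $\mathrm e^{-\ell}\le\varepsilon\le1/t$, define
$$U(\varepsilon)=\min_{0\le\gamma'\le(1-\varepsilon)\gamma^*}\Big(\Psi(\gamma')+\ell^{-6}\|(1-\varepsilon)\gamma^*-\gamma'\|_1\Big).$$
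Let $m(\varepsilon)$ be the number of singular values of $\gamma^*$ that are at least $1-\varepsilon\ell^{-4}$.

**Lemma 12.** At a minimizer $\gamma'$, the quantity $K=\sum_e\gamma'_e\,\partial_e\Psi$ satisfies
$$\varepsilon K\ge\big(\tfrac12-O(1/\ell)\big)m(\varepsilon)-O(B/\ell^2).$$

*Proof.* Write $m=m(\varepsilon)$ and $\lambda=\varepsilon\ell^{-4}$. Since $K\ge0$, we may assume that $m\ge B/\ell^2$. Let $q$, $\Gamma$, and $g$ refer to $\gamma'$. By minimality, Lemma 10 applies with $\kappa=\ell^{-6}$. Since $U\lesssim B$, we also have $\|(1-\varepsilon)\gamma^*-\gamma'\|_1\lesssim\ell^6B$.

*Step 1: $K$ bounds a trace.* Put $R_j=\operatorname{tr}(\Gamma^jg)$ and let $4\ell\le j\le6\ell^2$. Decomposing walks at their last visit to $u$ gives
$$(\Gamma^jg)(u,u)=\Gamma^j(u,u)+\sum_{i<j}\Gamma^i(u,u)\,\tau_{j-i}(u).$$
Here $\tau_i(u)=\sum_v\gamma'_{uv}(\Gamma_{-u}^{i-1}g)(v,u)$, and $\Gamma_{-u}$ is $\Gamma$ with the edges at $u$ removed.

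By (19), $\tau_i(u)\le2$. By (22), (21), and (20),
$$\tau_i(u)\le(1+O(1/\ell))\sum_v\gamma'_{uv}\,\partial_{uv}\Psi+O(\delta)\sum_v\gamma'_{uv}(\Gamma^{i-1}g)(v,v).$$
For $i\ge4\ell$, use $\tau\le2$ and $\operatorname{tr}\Gamma^i\lesssim B$, which holds by (6). For the remaining terms, use $\sum_{i<4\ell}\Gamma^i(u,u)\le1+4\ell\delta$. Summing over $u$ gives
$$R_j\le(2+O(1/\ell))K+O(\ell^2B)+O(\delta)\max_{j-4\ell\le i<j}R_i.$$
Iterate this $\ell$ times from $j=6\ell^2$, and use $R_i\le4n$. We obtain
$$R_{6\ell^2}\le(2+O(1/\ell))K+O(\ell^2B).\tag{24}$$
It remains to prove $\varepsilon R_{6\ell^2}\ge(1-O(1/\ell))m$.

*Step 2: a subspace of slowly varying vectors.* Let $\mathcal H$ be the $m$-dimensional span of the eigenvectors of $\Gamma^*$ with eigenvalue at least $1-\lambda$. Since $G_u(\gamma^*)\le\ell^{-8}$, the diagonal entries of the projection onto $\mathcal H$ are $O(\lambda\ell^{-8})$. For a unit vector $\psi\in\mathcal H$,
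$$\sum_{uv}\gamma^*_{uv}(\psi_u-\psi_v)^2+\langle\psi,q^*\psi\rangle=\langle\psi,(I-\Gamma^*)\psi\rangle\le\lambda.\tag{25}$$

Write $q=\varepsilon+\zeta$. Then $\zeta$ is the sum of $(1-\varepsilon)q^*$ and a non-negative vector of total mass $O(\ell^6B)$. So the trace of $\zeta$ on $\mathcal H$ is $O(m\lambda+\lambda B/\ell^2)=O(m\lambda)$.

Hence there is a subspace $\mathcal H'\subseteq\mathcal H$ of dimension $m'\ge(1-O(\ell^{-2}))m$ whose unit vectors satisfy $\langle\psi,\zeta\psi\rangle\le\varepsilon/\ell^2$. For these vectors, $\langle\psi,q\psi\rangle\le2\varepsilon$ and $\langle\psi,(I-\Gamma)\psi\rangle\le3\varepsilon$. Therefore
$$\|\Gamma\psi-\psi\|\lesssim\sqrt\varepsilon.\tag{26}$$
Fix an orthonormal basis $(\psi_i)$ of $\mathcal H'$, and let $\Pi$ be the projection onto $\mathcal H'$.

*Step 3: small fluctuations.* Put $X=\Pi(\chi(\alpha-q))$. Each $X_u$ is a linear combination of the variables $\alpha_v-q_v$. Its coefficients $\pm\Pi(u,v)$ are $O(\lambda\ell^{-8})$, and
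$$\sum_v\Pi(u,v)^2q_v\lesssim\varepsilon\lambda\ell^{-8}=\lambda^2\ell^{-4}.$$
Split the sum according to side and sign, and apply (S4). This gives $\mathbb E(|X_u|-\lambda)_+\lesssim\lambda\mathrm e^{-\ell}$.

Let $y$ record the coordinates $\langle\psi_i,X\rangle$, rounded to multiples of $\varepsilon$. By (10), each coordinate has variance at most $2\varepsilon$. So $H(y)\lesssim m\ell$. The vector $X^y=\mathbb E[X\mid y]$ lies in $\mathcal H'$ and satisfies
$$\|X^y\|^2=\sum_{e=uv,\ u\in V_{\rm L}}(X^y_v-X^y_u)(P^y_e-\gamma'_e).$$

Let $a_e$ be $(X^y_v-X^y_u)/(2\lambda)$, truncated to $[-1,1]$. For $|a|\le1$ we have $a(P-\gamma)\le d(P,\gamma)+\gamma a^2$. By (25), $\sum_e\gamma'_ea_e^2\le\|X^y\|^2/(4\lambda)$. Accounting for the truncation, we get
$$\|X^y\|^2\le4\lambda\sum_ed(P^y_e,\gamma'_e)+4\sum_u(|X^y_u|-\lambda)_+.$$
Lemma 9 and Jensen's inequality now give
$$\mathbb E\|X\|^2\lesssim\lambda(B+m\ell)+m\varepsilon^2\lesssim m\varepsilon/\ell^2.$$

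By (10), this means that $\sum_i\langle q\psi_i,g\,q\psi_i\rangle\ge(1-O(\ell^{-2}))m'\varepsilon$. Now $\|q^{1/2}gq^{1/2}\|\le1$, and
$$\|q^{-1/2}(q-\varepsilon)\psi_i\|^2\le\langle\psi_i,\zeta\psi_i\rangle\le\varepsilon/\ell^2.$$
So replacing $q\psi_i$ by $\varepsilon\psi_i$ changes each term by $O(\varepsilon/\ell)$. Hence
$$\varepsilon\sum_i\langle\psi_i,g\psi_i\rangle\ge(1-O(1/\ell))m.\tag{27}$$

*Step 4: the trace.* By (19), the matrix $E=(1+C\ell^{-3})g-\Gamma g$ has non-negative entries. By (10) and $q\ge\varepsilon$, row $a$ of $\varepsilon E$ sums to at most $C\ell^{-3}+q_a$, and each column sums to at most 2. The Cauchy–Schwarz inequality gives
$$\varepsilon|\langle\chi\psi_i,E\chi\psi_i\rangle|\lesssim\ell^{-3/2}.$$
By (26), $\Gamma\chi\psi_i=-\chi\psi_i+O(\sqrt\varepsilon)$. Since $\varepsilon\|g\|\le1$, it follows that
$$\varepsilon|\langle\chi\psi_i,g\chi\psi_i\rangle|\lesssim\ell^{-3/2}.\tag{28}$$

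Let $j=3\ell^2$. Then $R_{2j}=\operatorname{tr}(\Gamma^jg_0\Gamma^j)$, and this matrix is positive semidefinite. The vectors $\psi_i$ and $\chi\psi_i$ together are orthonormal, because they lie in the positive and negative spectral subspaces of $\Gamma^*$, respectively. The matrix $\Gamma^j$ preserves each of them up to a sign and an error $O(j\sqrt\varepsilon)=O(\ell^{-3})$. Since $g_0=(g+\chi g\chi)/2$,
$$\varepsilon R_{2j}\ge\varepsilon\sum_i\big(\langle\psi_i,g\psi_i\rangle+\langle\chi\psi_i,g\chi\psi_i\rangle\big)-O(m/\ell).$$
By (27) and (28), this is at least $(1-O(1/\ell))m$. Combining it with (24) and $\varepsilon\le\ell^{-10}$ proves the lemma. ∎

### D. Integration

*Proof of Proposition 2.* Let $k$ attain $\Theta_{\ell^{-8}}(\gamma)$ and put $\gamma^*=\gamma[k]$. Write $\mathcal E=\vartheta\Lambda(\gamma)+1+r$. By (6), $N_j(\gamma)\log\ell\lesssim\mathcal E$ for $j\ge2\sqrt t$. By Lemma 5, $\gamma^*$ satisfies the hypothesis of Section D-C, and
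$$c(\gamma^*)+\varphi(\gamma^*)=\Lambda(\gamma)+O(\mathcal E).\tag{29}$$

The function $U$ is continuous. Rescaling a minimizer shows that the upper right derivative of $U$ is at most $-K$. So Lemmas 2 and 12 give
$$\Psi(\gamma)\ge U(\mathrm e^{-\ell})\ge U(1/t)+\big(\tfrac12-O(1/\ell)\big)\int_{\mathrm e^{-\ell}}^{1/t}m(\varepsilon)\frac{\mathrm d\varepsilon}\varepsilon-O(B/\ell).\tag{30}$$

By Lemma 11 and the bound $\partial_ec\le t\delta$, we have $U(1/t)\ge(1-1/t)\,c((1-1/t)\gamma^*)$. By (5),
$$c(\gamma^*)-c((1-1/t)\gamma^*)\le\sum_{j\le t}\frac{2j}tc_j(\gamma^*)\le\frac{2c(\gamma^*)}{\sqrt t}+\max_{j\ge\sqrt t}N_{2j}(\gamma)\lesssim\mathcal E.$$
Thus $U(1/t)\ge c(\gamma^*)-O(\mathcal E)$.

Write the singular values of $\gamma^*$ as $1-x_i$. Comparing sums with integrals gives
$$\varphi(\gamma^*)\le\frac12\sum_{x_i<1/t}\log\frac1{tx_i}+O(N_{2t}(\gamma)).$$
The integral in (30) is at least
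$$\sum_{x_i<1/t}\Big(\log\frac1{tx_i}-4\log\ell-\frac{\mathrm e^{-\ell}}{x_i}\Big).$$
This sum has $O(N_{2t}(\gamma))$ terms. Moreover, $\sum_{x_i<1/t}1/x_i\lesssim\sum_uG_u(\gamma^*)\lesssim n$. So the integral is at least $2\varphi(\gamma^*)-O(\mathcal E)$. Now (29) and (30) prove the proposition. ∎

## Appendix E. Proof of Proposition 3

For a closed walk in the base graph, let $\operatorname{fix}$ be the number of fixed points of the product of the edge permutations along it. This is the number of its closed lifts. For a simple cycle the product is uniform, so $\mathbb E\operatorname{fix}=1$.

*Lower bound.* Counting closed lifts of simple cycles gives $\mathbb Ec(\tilde\gamma)\ge c(\gamma)$.

Let $\tilde k$ be any vector on the cover, and let $k$ be its average over each fiber. By Jensen's inequality, the compression of $\tilde\gamma[\tilde k]$ to vectors that are constant on fibers is entrywise at least $\gamma[k]$. Compression does not increase singular values. Hence $\varphi(\tilde\gamma[\tilde k])\ge\varphi(\gamma[k])$. Since $|\tilde k|\ge|k|$, we obtain $\Theta_1(\tilde\gamma)\ge\Theta_1(\gamma)$.

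*Upper bound.* A simple cycle in the cover projects to a non-trivial closed walk. By Lemma 3,
$$c(\tilde\gamma)\le c(\gamma)+\sum_{|\mathcal C|\le2t}\gamma(\mathcal C)(\operatorname{fix}(\mathcal C)-1)+O(Mt^3\delta c(\gamma)).$$

Let $k$ be a minimizer for $\Theta_M(\gamma)$, increased by $\mathrm e^{-\ell}$ in every coordinate, and lift it to the cover. The singular values of $\tilde\gamma[k]$ are those of $\gamma[k]$ together with some new ones. Each new value $x$ satisfies $1-x^2\gtrsim\mathrm e^{-\ell}$, so it contributes $O(\ell x^{2t})$ to $\varphi$. Therefore
$$\Theta_1(\tilde\gamma)\le\Theta_M(\gamma)+2Mr+C\ell\big(N_{2t}(\tilde\gamma[k])-N_{2t}(\gamma[k])\big).$$
By the walk count in Lemma 4, the difference in parentheses is at most
$$2t\sum_{|\mathcal C|=2t}\gamma[k](\mathcal C)(\operatorname{fix}(\mathcal C)-1)+O\big(Mt^3\delta c(\gamma)+Mn(4\delta)^t\big).$$

By Lemma 5 and (6), $\Theta_M\le\Theta_1+O(\vartheta\Lambda+r)$. Altogether,
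$$\Lambda(\tilde\gamma)\le\Lambda(\gamma)+O(\vartheta\Lambda(\gamma)+Mr)+Z,\qquad Z=\sum_{|\mathcal C|\le2t}\theta_{\mathcal C}(\operatorname{fix}(\mathcal C)-1),$$
with deterministic coefficients $0\le\theta_{\mathcal C}\lesssim\ell t\,\gamma(\mathcal C)$.

We have $\mathbb EZ=0$. Changing the permutation on an edge $e$ changes $Z$ by $O(M\ell t\,\gamma_e\partial_ec)$. Moreover, $\gamma_e\partial_ec\le t\delta^2$ and $\sum_e\gamma_e\partial_ec\le2tc$. The bounded-differences inequality gives, for $s=O(1)$,
$$\log\mathbb E\,\mathrm e^{sZ}\lesssim M^2\ell^2t^4\delta^2c(\gamma)\lesssim\vartheta\Lambda(\gamma).$$
This proves the proposition. ∎
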